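# Optimal contrastive representations of confounded, high-dimensional treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

When a treatment is a text, an image or a molecule, its effect often runs through a few latent factors. Contrastive methods look for these factors by comparing samples that share the same confounders. We determine how many such samples must be compared, and how accurately the representation can be learned, when outcomes are noisy and the confounders are arbitrary and possibly unobserved. Matched triplets can carry no information about which factors are causal, however weak the confounding. Without overlap, no fixed number of matched samples is enough in latent dimension two or more. With overlap in the causal factors, four are enough in every dimension. We give a quadruplet algorithm and prove that, when all candidate representations have overlap, it attains the minimax rate for every number of groups, group size and number of candidates.

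## 1 Introduction

Many decisions require choosing among complex objects, such as product descriptions, videos or drugs. Usually only a few aspects of the object affect the outcome. Finding them reduces a high-dimensional causal question to a low-dimensional one.

Corcoll et al. (2024) proposed to find these causal latents contrastively. They compare samples with matching confounders, pull together treatments with equal outcomes, and push apart the rest. Matching is attractive because the confounders never have to be modelled. Their identification theorem, however, assumes that the outcome is a noise-free, invertible function of the causal latents, and it gives no rate.

Consider a shop in which each customer reads a handful of product descriptions and either buys or does not. A customer's tastes determine both what they read and how they respond to it. There are many customers, but far too few observations to estimate any one response curve. Can we still learn which aspects of a description cause a purchase?

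We show that this is possible with four observations per customer and impossible in general with three. Suppose there are $n$ matched groups of size $k$, there are $2^H$ candidate encoders into $d$ dimensions, and responses are Hölder with exponent $s\le1$. Under confounding with overlap, the minimax squared error in causal effects due to the learned representation is of constant order for $k\le3$. For $k\ge4$ it is of order $\min\{1,\rho\}$, where

$$
\rho=\frac Hn+\Big(\frac{H}{nk^2}\Big)^{\frac{2s}{4s+d}}+\Big(\frac{H}{nk^4}\Big)^{\frac{2s}{4s+3d}}. \tag{1}
$$

The dimensions of the treatment and the confounder do not appear. The last term is the price of confounding: for fixed $k$, it replaces $d$ by $3d$ in the rate.

Our contributions are:

1. A proof that no objective based on matched triplets can identify the causal latents in general (Theorem 1).
2. A proof that, without overlap and for $s<d$, the same is true of every fixed group size (Theorem 2).
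3. A quadruplet algorithm that attains (1), and a variant that is consistent when only the causal latents have overlap (Theorems 3 and 4).
4. A matching lower bound for all $n,k,H$, with no logarithmic gap (Theorem 5), and the corresponding rate for unmatched data with observed covariates (Corollary 2).

## 2 Background and definitions

We use structural causal models (Pearl, 2009). The *context* $X$ collects the confounders. Given $X=x$, the treatment $T\in\mathcal T$ has law $\pi_x$. The outcome $Y\in[-1,1]$ is a function of $T$, $X$ and independent noise. The response and the conditional average treatment effect (CATE) are

$$
\mu_x(t)=\mathbb E[Y\mid \mathrm{do}(T=t),X=x],\qquad \tau(t,t',x)=\mu_x(t)-\mu_x(t').
$$

Back-door adjustment gives $\mu_X(T)=\mathbb E[Y\mid T,X]$. The spaces of contexts and treatments are arbitrary, and all maps are measurable.

An *encoder* is a map $\psi:\mathcal T\to[0,1]^d$, and $\psi(T)$ is its *code*. We are given a class $\Psi$ of at most $2^H$ encoders, where $H\ge1$ is an integer. Throughout, $\|\cdot\|$ is the maximum norm and $0<s\le1$.

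**Definition 1 (Model).** For $1\le\kappa<\infty$, the class $\mathcal M_\kappa$ consists of the models with the following two properties.

* **Sufficiency.** For some *causal encoder* $\phi\in\Psi$ and every $x$, we have $\mu_x=f_x\circ\phi$ with $|f_x(z)-f_x(z')|\le\|z-z'\|^s$. The causal latents are $T_C=\phi(T)$.
* **Overlap.** For every $x$ and $\psi\in\Psi$, the law of $\psi(T)$ under $\pi_x$ has a density between $1/\kappa$ and $\kappa$.

The class $\mathcal M_\infty$ requires sufficiency only.

Nothing is assumed about how $f_x$ and $\pi_x$ depend on $x$. Overlap concerns only the $d$-dimensional codes. The laws $\pi_x$ may be mutually singular, so the non-causal part of the treatment may be a perfect proxy for the context.

**Definition 2 (Matched group).** A matched group of size $k$ is obtained by drawing $X$ and then drawing $(T_1,Y_1),\dots,(T_k,Y_k)$ independently given $X$. The context itself is not recorded.

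We observe $n$ independent groups. The loss of an encoder is

$$
\mathcal E(\psi)=\mathbb E\,\mathrm{Var}\big(\mu_X(T)\mid\psi(T),X\big).
$$

To interpret it, let $\tau_\psi$ be the CATE obtained by back-door adjustment with $\psi(T)$ in place of $T$. For $T,T'$ independent given $X$,

$$
\mathbb E\big(\tau(T,T',X)-\tau_\psi(T,T',X)\big)^2=2\mathcal E(\psi).
$$

Thus $\mathcal E(\psi)=0$ exactly when $\psi$ gives unbiased effects almost surely. The minimax risk is

$$
R_\kappa(n,k,H)=\sup_{\mathcal T,\Psi}\ \inf_{\hat\psi}\ \sup_{\mathcal M_\kappa}\ \mathbb E\,\mathcal E(\hat\psi),
$$

where $\hat\psi$ takes values in $\Psi$. This restriction forces the learner to discard information, since the identity map always has zero loss. Positive constants $c,C$ depend only on $d,s,\kappa$.

## 3 The problem

Take a treatment $Z\in\{\pm1\}$ and, within one context, put $a=\mathbb EZ$, $b=\mathbb EY$ and $e=\mathbb E[ZY]$. The treatment has an effect exactly when $e-ab\ne0$. The sign of this quantity can vary between contexts, so it is natural to average its square, which has degree four. Triplets reveal only moments of degree at most three. The next lemma shows that these lower moments do not suffice.

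**Lemma 1.** Let $0<\alpha\le1/2$. Let $\beta\in\{0,1\}$ and $\xi,\sigma\in\{\pm1\}$ be independent and uniform. Put $a=\alpha\beta\xi$, and define two laws for $(a,b,e)$ by

$$
\text{active: }(b,e)=(2\beta\sigma,\ \alpha\xi\sigma),\qquad \text{inert: }(b,e)=(\sqrt2\,\sigma,\ \sqrt2\,\sigma a).
$$

These laws have the same moments up to degree three. On $[-1,1]$, the function $F(z)=(b+ez)/(1+az)$ satisfies $|F|\le3$. It is constant under the inert law, and $\alpha/3\le|F'|\le2$ under the active law.

*Proof.* Both laws are invariant under negating $(b,e)$ and under negating $(a,e)$. So a monomial has mean zero unless its three exponents have the same parity. In degrees one to three this leaves $a^2,b^2,e^2,abe$. Under both laws their means are $\alpha^2/2,\ 2,\ \alpha^2,\ \alpha^2$.

Next, $F'(z)=(e-ab)/(1+az)^2$. The numerator is zero under the inert law and is $\alpha\xi\sigma(1-2\beta)=\pm\alpha$ under the active law. Finally, $|F(z)|$ is one of $\sqrt2$, $\alpha|z|$ and $1+1/(1+az)$, each at most $3$. ∎

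From now on, when $\kappa>1$, we take $\alpha=(1-1/\kappa)/2$, so that $[1-\alpha,1+\alpha]\subset[1/\kappa,\kappa]$.

**Theorem 1 (Triplets fail).** Let $\kappa>1$, and let $\Psi$ be any finite class whose codes are each uniform under some common law $\nu$ on $\mathcal T$. There are models $P_\psi\in\mathcal M_\kappa$ with binary outcomes, one for each $\psi\in\Psi$, such that:

1. $P_\psi$ has causal encoder $\psi$, and under it $\mathcal E(\psi')=0$ only if $\psi(T)$ is $\nu$-almost surely a function of $\psi'(T)$;
2. all the $P_\psi$ give the same law of matched triplets, and so does a model with no treatment effect.

*Proof.* A context of $P_\psi$ consists of a uniformly chosen encoder $\tilde\psi\in\Psi$, a uniformly chosen coordinate $i\le d$, and a triple $(a,b,e)$. The triple is active if $\tilde\psi=\psi$ and inert otherwise. With $g=2\tilde\psi_i-1$ and $Y\in\{\pm1\}$, set

$$
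\pi_x=(1+ag)\,\nu,\qquad \mu_x=F(g)/4.
$$

Overlap holds because $|ag|\le\alpha$. By Lemma 1, $\mu_x$ is either constant or a 1-Lipschitz, strictly monotone function of $\psi_i$. Each coordinate of $\psi$ is active with positive probability, and $\pi_x$ is equivalent to $\nu$. This proves the first claim.

Relative to $\nu$ times the uniform law on $\{\pm1\}$, one observation has density

$$
1+ag(t)+y\,(b+eg(t))/4 .
$$

This is affine in $(a,b,e)$, so the density of a triplet is a polynomial of degree three in them. By Lemma 1, its average is unchanged if every triple is made inert. ∎

In particular, a triplet loss can have the same population value whichever candidate is causal. Larger groups solve this problem only if there is some overlap.

**Theorem 2 (Without overlap, every group size fails).** Let $s<d$, let $k$ be any positive integer, and let $\Psi,\nu$ be as in Theorem 1. There are models $P'_\psi\in\mathcal M_\infty$ that satisfy claim 1 of Theorem 1 and all give the same law of matched groups of size $k$.

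The condition $s<d$ excludes only $s=d=1$.

*Proof.* Put $\ell(t,t')=\min_{\psi\in\Psi}\|\psi(t)-\psi(t')\|^s\le1$. Call a context *neutral* if its outcomes are $\pm1$, its treatment law is supported on finitely many points $t_i$, and its mean outcomes $u_i$ satisfy $|u_i-u_j|\le\ell(t_i,t_j)$. A neutral context is compatible with every causal encoder $\psi\in\Psi$, through the Hölder function

$$
f(z)=\min\big\{1,\ \min_i\,(u_i+\|z-\psi(t_i)\|^s)\big\}.
$$

Let $G_\psi$ be the law of a group of size $k$ under the model $P_\psi$ of Theorem 1, with $\kappa=2$. We first write $G_\psi$ as a signed mixture of group laws of neutral contexts.

Fix $(t_i,y_i)_{i\le k}$ with $\ell(t_i,t_j)>0$ for $i\ne j$. Take a minimum spanning tree for the weights $\ell(t_i,t_j)$, breaking ties in a fixed order. Root it at $1$, and write $i^-$ for the parent of $i$. Set $\epsilon_1=1/k$, $u_{1^-}=0$, and $\epsilon_i=\ell(t_i,t_{i^-})/k$ for $i>1$. For independent uniform signs $\zeta_i$, define

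$$
u_i=u_{i^-}+\zeta_i\epsilon_i,\qquad \lambda_i=1+\zeta_i\,(y_i-u_{i^-})/\epsilon_i .
$$

Then $|u_i|\le1$ and $|\lambda_i|\le3/\epsilon_i$. By minimality of the tree, every edge on the path from $i$ to $j$ has weight at most $\ell(t_i,t_j)$. Hence $|u_i-u_j|\le\ell(t_i,t_j)$.

Let $B(t,u)$ be the law of $(t,Y)$ when $Y=\pm1$ has mean $u$, and write $B_i=B(t_i,u_i)$. Since $B$ is affine in $u$, averaging $\lambda_iB_i$ over $\zeta_i$ gives the point mass $B(t_i,y_i)$. Averaging from the leaves to the root yields

$$
\mathbb E_\zeta\Big[\prod_i\lambda_i\ \bigotimes_iB_i\Big]=\bigotimes_iB(t_i,y_i).
$$

By polarization, the symmetrization of $\bigotimes_iB_i$ is

$$
\frac1{k!}\sum_{\emptyset\ne S\subseteq\{1,\dots,k\}}(-1)^{k-|S|}\,|S|^k\Big(\frac1{|S|}\sum_{i\in S}B_i\Big)^{\otimes k}.
$$

Each tensor power here is the group law of a neutral context. Now integrate over $(t_i,y_i)_{i\le k}\sim G_\psi$. As $G_\psi$ is exchangeable, this gives the required signed mixture, provided the weights are integrable.

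The weights are at most a constant depending on $k$ times the product of $1/\ell$ over the tree edges. Overlap in $P_\psi$ and $s<d$ give

$$
\sup_{t,x}\int\frac{\pi_x(dt')}{\ell(t,t')}\le2|\Psi|\int_{[-1,1]^d}\|z\|^{-s}\,dz<\infty .
$$

So the product is integrable for each fixed tree, by integrating out leaves, and there are finitely many trees. The same bound shows that $\ell(T_i,T_j)>0$ almost surely.

Thus $G_\psi=G_\psi^+-G_\psi^-$, where $G_\psi^\pm$ are nonnegative mixtures of neutral group laws with finite total mass. Consequently

$$
G_\psi+G_\psi^-+\sum_{\psi'\ne\psi}G_{\psi'}^+=\sum_{\psi'\in\Psi}G_{\psi'}^+ .
$$

After normalization, the left side is the group law of a model $P'_\psi$ with causal encoder $\psi$. The right side does not depend on $\psi$. Claim 1 is inherited because $P'_\psi$ contains $P_\psi$ with positive weight. ∎

## 4 A quadruplet algorithm for causal treatment representations

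Suppose $\psi$ gives two treatments the same code, but their outcomes differ. The difference could be noise, or it could be an effect that $\psi$ has missed. To decide, we let a rival encoder $\psi'$ nominate a *witness* for each treatment: another sample from the same group that $\psi'$ regards as equivalent to it. If the witnesses tend to reproduce the difference, then $\psi'$ has found something that $\psi$ missed.

At level $j$, partition $[0,1]^d$ into $M=2^{jd}$ cubes of side $2^{-j}$. Their preimages under $\psi$ are its *cells*. Write $t\sim_\psi t'$ when $t$ and $t'$ lie in the same cell. Let $\mathcal E_j(\psi)\ge\mathcal E(\psi)$ be the loss when the code is replaced by its cell. For a matched quadruplet, define

$$
W=M^3\,\mathbf 1\{T_1\sim_\psi T_2,\ T_3\sim_{\psi'}T_1,\ T_4\sim_{\psi'}T_2\},\qquad
K^{\psi,\psi'}=W\,(Y_1-Y_2)(Y_3-Y_4).
$$

> **Algorithm 1 (Quadruplet tournament).**
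>
> **Input:** $n\ge2H+1$ groups of size $k\ge4$, the class $\Psi$, and a finest level $J$.
>
> 1. Form $L=2H+1$ disjoint batches of $m=\lfloor n/L\rfloor$ groups.
> 2. For each group, level $0\le j\le J$ and pair $\psi,\psi'$, let $U_j(\psi,\psi')$ be the average of $K^{\psi,\psi'}-K^{\psi',\psi}$ over ordered quadruplets of distinct members.
> 3. Average $U_j(\psi,\psi')$ within each batch. Let $\hat\Delta_j(\psi,\psi')$ be the median of the $L$ averages.
>
> **Output:** an encoder $\hat\psi\in\Psi$ minimizing the score $\max_{j\le J}\max_{\psi'}4^{js}\hat\Delta_j(\psi,\psi')$.

The cell probabilities vary with the context and cannot be estimated from a small group. The next lemma shows that we do not need them. They enter only as positive weights, so their variation costs a constant factor and adds no bias term.

Fix a level and a context $x$, and write $\mathbb E_x$ for expectation given $X=x$. Define

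$$
p(t)=M\,\pi_x\{t':t'\sim_\psi t\},\qquad r(t)=\mu_x(t)-\mathbb E_x[\mu_x(T)\mid T\sim_\psi t].
$$

Define $p',r'$ in the same way from $\psi'$. Averaging $\mathbb E_xr^2$ over contexts gives $\mathcal E_j(\psi)$.

**Lemma 2.** Under overlap, $U=U_j(\psi,\psi')$ satisfies

$$
\mathbb E_xU\ge\kappa^{-3}\,\mathbb E_xr^2-6\kappa^9\,\mathbb E_xr'^2,\qquad (\mathbb E_xU)^2\le C\,\mathbb E_x(r^2+r'^2),
$$

$$
\mathrm{Var}_xU\le C\Big(\frac{\mathbb E_x(r^2+r'^2)}k+v_j\Big),\qquad\text{where } v_j=\frac M{k^2}+\frac{M^3}{k^4}.
$$

*Proof.* **Mean.** Write $\nabla g=g(T_1)-g(T_2)$. Integrating out the witnesses replaces $Y_3-Y_4$ by $\nabla(\mu_x-r')$ and contributes the factor $p'(T_1)p'(T_2)/M^2$. On the event $T_1\sim_\psi T_2$ we have $\nabla\mu_x=\nabla r$. Therefore

$$
\mathbb E_xK^{\psi,\psi'}=M\,\mathbb E_x\big[\mathbf 1\{T_1\sim_\psi T_2\}\,p'(T_1)p'(T_2)\,\nabla r\,(\nabla r-\nabla r')\big]. \tag{2}
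$$

For any bounded $g$, computing cell by cell gives

$$
M\,\mathbb E_x\big[\mathbf 1\{T_1\sim_\psi T_2\}(\nabla g)^2\big]=2\,\mathbb E_x\big[p\,\mathrm{Var}_x(g\mid\text{cell})\big]\le2\,\mathbb E_x[pg^2], \tag{3}
$$

with equality for $g=r$. Neither (2) nor (3) uses overlap.

Put $u=(\mathbb E_xr^2)^{1/2}$ and $u'=(\mathbb E_xr'^2)^{1/2}$. Overlap gives $p,p'\in[1/\kappa,\kappa]$. By (2), (3) and Cauchy–Schwarz,

$$
\mathbb E_xK^{\psi,\psi'}\ge2\kappa^{-3}u^2-2\kappa^3uu',\qquad \mathbb E_xK^{\psi',\psi}\le2\kappa^3(u'^2+uu').
$$

Subtracting and using $4\kappa^3uu'\le\kappa^{-3}u^2+4\kappa^9u'^2$ proves the first bound.

**Variance.** By symmetry it suffices to treat $K=K^{\psi,\psi'}$. For nonempty $S\subseteq\{1,2,3,4\}$, let $K_S$ be the conditional mean of $K$ given $x$ and the observations in $S$.

The three constraints in $W$ form the path $3$–$1$–$2$–$4$. List the indices outside $S$ so that each is adjacent to $S$ or to an earlier index, and keep one such constraint for each. Each retained constraint has conditional probability at most $\kappa/M$. Hence

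$$
\mathbb E_x[W\mid T_i,\ i\in S]\le\kappa^3M^{|S|-1}. \tag{4}
$$

In particular $\mathbb E_xW\le\kappa^3$. Since $|K|\le4W$, we obtain $\mathbb E_xK_S^2\le16\kappa^6M^{|S|-1}$.

For a single index we need a better bound. Let $g=|r|+|r'|$. If $i\in\{1,2\}$, first integrate out the witnesses. If $i\in\{3,4\}$, first integrate out $Y_1,Y_2$. In both cases

$$
|K_{\{i\}}|\le2\,\mathbb E_x\big[W\,(g(T_1)+g(T_2))\mid T_i\big].
$$

Cauchy–Schwarz and two uses of (4) give $\mathbb E_xK_{\{i\}}^2\le16\kappa^6\,\mathbb E_xg^2$. Jensen's inequality then gives the bound on $(\mathbb E_xU)^2$.

Disjoint quadruplets are independent given $x$. Two quadruplets that share exactly $q\ge1$ members have covariance at most $\max_{|S|=q}\mathbb E_xK_S^2$, and such pairs form a fraction at most $Ck^{-q}$ of all pairs. Summing over $q$ proves the variance bound, since $M^2/k^3\le v_j$. ∎

We also use the standard median-of-means bound, in the following form.

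**Lemma 3.** For each $\psi\in\Psi$, take a group statistic with mean $\Delta_\psi$ and variance at most $V_\psi>0$. Let $\hat\Delta_\psi$ be the median of its batch averages. Then $Z=\max_\psi|\hat\Delta_\psi-\Delta_\psi|/\sqrt{V_\psi/m}$ satisfies $\mathbb EZ^2\le48$.

*Proof.* A batch average deviates by more than $u\sqrt{V_\psi/m}$ with probability at most $u^{-2}$. The median does so only if at least $L/2$ batches do. For $u\ge4$, a union bound gives $\mathbb P(Z>u)\le2^H2^Lu^{-L}\le(4/u)^3$. Integrate this tail. ∎

Let $J$ be the largest integer with $4^{-Js}\ge\rho$, for $\rho$ as in (1). We may assume $\rho\le1$ and $n\ge2H+1$, since otherwise $\rho>1/3$ and any encoder has loss at most $3\rho$.

**Theorem 3 (Quadruplets suffice).** Assume overlap and $k\ge4$, and put $A=\min_{\psi\in\Psi}\max_{j\le J}4^{js}\mathcal E_j(\psi)$. Algorithm 1 satisfies

$$
\mathbb E\max_{j\le J}4^{js}\mathcal E_j(\hat\psi)\le C(1+A).
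$$

For every model in $\mathcal M_\kappa$ we have $A\le1$, and hence $\mathbb E\,\mathcal E(\hat\psi)\le C\rho$.

*Proof.* Let $\psi^\circ$ attain $A$. By Lemma 2 and the law of total variance, $U_j(\psi,\psi^\circ)$ has mean at least $\kappa^{-3}\mathcal E_j(\psi)-6\kappa^9\mathcal E_j(\psi^\circ)$ and variance at most

$$
V_\psi=C\big(\mathcal E_j(\psi)+\mathcal E_j(\psi^\circ)+v_j\big).
$$

Let $Z_j$ be the variable of Lemma 3 for these statistics. By the arithmetic–geometric mean inequality,

$$
Z_j\sqrt{V_\psi/m}\le\frac{\mathcal E_j(\psi)+\mathcal E_j(\psi^\circ)}{2\kappa^3}+\frac{CZ_j^2}m+CZ_j\sqrt{v_j/m}.
$$

So, simultaneously for all $\psi$ and all $j\le J$,

$$
4^{js}\hat\Delta_j(\psi,\psi^\circ)\ge\frac{4^{js}\mathcal E_j(\psi)}{2\kappa^3}-\Gamma,\qquad
\Gamma=CA+C\sum_{j\le J}4^{js}\Big(\frac{Z_j^2}m+Z_j\sqrt{\frac{v_j}m}\Big). \tag{5}
$$

Since $L$ is odd, $\hat\Delta_j$ is antisymmetric. Thus (5) shows that the score of $\psi^\circ$ is at most $\Gamma$. The score of $\hat\psi$ is no larger. Applying (5) to $\hat\psi$ gives $\max_j4^{js}\mathcal E_j(\hat\psi)\le4\kappa^3\Gamma$.

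It remains to bound $\mathbb E\Gamma$. We have $1/m\le6H/n\le6\rho$ and $2^{Jd}\le\rho^{-d/(2s)}$. By (1), we also have $H/(nk^2)\le\rho^{2+d/(2s)}$ and $H/(nk^4)\le\rho^{2+3d/(2s)}$. Hence $v_j/m\le12\rho^2$ for $j\le J$. Summing the geometric series gives $\mathbb E\Gamma\le CA+C4^{Js}\rho\le C(1+A)$.

Under sufficiency, $\mu_x$ varies by at most $2^{-js}$ on each cell of $\phi$, so $A\le1$. Finally, $\mathcal E\le\mathcal E_J$ and $4^{-Js}<4^s\rho$. ∎

For a fixed model and class, Markov's inequality shows that $\hat\psi$ gives unbiased effects with probability tending to one. Infinite classes can be handled by a net, since any candidate uniformly within $2^{-J}$ of $\phi$ gives $A\le9$.

When $\kappa=1$, each code is independent of the context and pairs suffice. The kernel $M(\mathbf 1\{T_1\sim_{\psi'}T_2\}-\mathbf 1\{T_1\sim_\psi T_2\})Y_1Y_2$ then has mean $\mathbb E_x(r^2-r'^2)$ and second moment at most $2M$. Its conditional mean given the first observation is $Y_1(r-r')(T_1)$. The same proof therefore gives (1) without its last term.

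Because Theorem 3 controls every level at once, the learned encoder can be used for effect estimation.

**Corollary 1.** Take a model in $\mathcal M_\kappa$, learn $\hat\psi$ by Algorithm 1, and then observe $N$ samples from a fresh context $X$. There is an estimator $\hat\tau$ based on their codes and outcomes such that, for fresh independent $T,T'\sim\pi_X$,

$$
\mathbb E\big(\hat\tau(T,T')-\tau(T,T',X)\big)^2\le C\big(N^{-2s/(2s+d)}+\rho\big).
$$

*Proof.* Let $\hat\mu$ average the outcomes in each level-$j$ cell of $\hat\psi$, with value zero on empty cells. Put $\hat\tau(t,t')=\hat\mu(t)-\hat\mu(t')$. With $q$ samples in a cell, its mean is estimated with mean squared error at most $2/(q+1)$. For a cell of mass $w$, this has expectation at most $2/(Nw)$. Hence $\mathbb E(\hat\mu-\mu_X)^2(T)\le C4^{-js}+2\cdot2^{jd}/N$. Take the largest $j\le J$ with $2^j\le N^{1/(2s+d)}$. ∎

The first term is the usual rate for regression on the true causal latents.

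Four samples still suffice when the incorrect candidates are arbitrary. We only need to penalize encoders that crowd many treatments into one cell.

**Theorem 4 (Overlap in the causal latents is enough).** Assume sufficiency, and assume overlap for $\phi$ alone. Let $J$ be the largest integer with $4^{-Js}\ge(H/n)^{2s/(4s+3d)}$, and put $\delta=2^{-Js}$. Run Algorithm 1 on four members of each group, at level $J$ only, adding

$$
5\kappa^4\delta^2M^3\,\mathbf 1\{T_1,T_2,T_3,T_4\text{ lie in one cell of }\psi\}
$$

to $K^{\psi,\psi'}$. Then $\mathbb E\,\mathcal E(\hat\psi)\le C(H/n)^{s/(4s+3d)}$.

*Proof.* Take $\psi'=\phi$, and let $K$ still denote the unpenalized kernel. Then $p'\in[1/\kappa,\kappa]$, $|r'|\le\delta$, and $|\nabla r'|\le\delta$ when $T_1\sim_\phi T_2$. Averaging also over contexts, put

$$
w(\psi)=\mathbb E[pr^2],\qquad \lambda(\psi)=\mathbb E[p^3].
$$

There are at most $M$ cells, so $\mathbb E[1/p]\le1$ and $1\le\mathbb Ep\le\mathbb Ep^2\le\lambda$.

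Use $\nabla r(\nabla r-\nabla r')\ge\frac12(\nabla r)^2-\frac12(\nabla r')^2$ in (2), and then (3). This gives

$$
\mathbb EK^{\psi,\phi}\ge\kappa^{-2}w-\kappa^2\delta^2\lambda .
$$

For the reverse kernel, write $p_i=p(T_i)$ and $r_1=r(T_1)$. By (2) and symmetry,

$$
\mathbb EK^{\phi,\psi}\le M\,\mathbb E\big[\mathbf 1\{T_1\sim_\phi T_2\}\,p_1p_2(\delta^2+2\delta|r_1|)\big]\le\frac w{2\kappa^2}+3\kappa^4\delta^2\lambda .
$$

The last step uses $M\,\mathbb E[\mathbf 1\{T_1\sim_\phi T_2\}g(T_1)]\le\kappa\,\mathbb Eg$ for $g\ge0$, together with

$$
p_1p_2\le\frac{p_1^2+p_2^2}2,\qquad 2\delta p_1p_2|r_1|\le\frac{p_1r_1^2}{2\kappa^3}+2\kappa^3\delta^2p_1p_2^2,\qquad p_1p_2^2\le\frac{p_1^3+2p_2^3}3 .
$$

The two penalties contribute mean $5\kappa^4\delta^2(\lambda(\psi)-\lambda(\phi))$, and $\lambda(\phi)\le\kappa^3$. So the penalized group statistic has mean at least

$$
\frac w{2\kappa^2}+\delta^2\lambda-5\kappa^7\delta^2 .
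$$

Each kernel and each penalty is at most $CM^3$ in absolute value, and is nonzero with probability at most $C\lambda/M^3$. The variance is therefore at most $CM^3\lambda$. Since $M^3/m\le6\delta^4$, Lemma 3 bounds the estimation error by $CZ\delta^2\sqrt\lambda\le\delta^2\lambda+CZ^2\delta^2$. Thus, for all $\psi$,

$$
\hat\Delta_J(\psi,\phi)\ge\frac{w(\psi)}{2\kappa^2}-C(1+Z^2)\delta^2 .
$$

The argument following (5) gives $\mathbb E\,w(\hat\psi)\le C\delta^2$. Finally, Cauchy–Schwarz and $|r|\le2$ give $\mathcal E_J(\psi)\le(w\,\mathbb E[r^2/p])^{1/2}\le2\sqrt{w(\psi)}$. Hence $\mathbb E\,\mathcal E(\hat\psi)\le C\delta$. ∎

## 5 Related work

The setting, and the idea of contrasting samples with matched confounders, are due to Corcoll et al. (2024), who build on von Kügelgen et al. (2021). Our impossibility results use noisy outcomes and so do not contradict their identification theorem. Kaddour et al. (2021) and Nabi et al. (2022) give semiparametric methods for structured treatments. Kramer et al. (2026) obtain minimax results for high-dimensional treatments under sparsity. These three works estimate nuisance functions of observed covariates.

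Treating contexts as tasks connects our problem to multi-task representation learning. The bounds of Maurer et al. (2016), and those of Zhang et al. (2024) for linear responses with task-specific input laws, contain terms that vanish only as the number of samples per task grows. Duchi et al. (2022) recover a linear subspace from two samples per task using cross-products, the device we used for $\kappa=1$. Cai et al. (2026) give sharp subspace rates for linear and Gaussian single-index tasks. Aliakbarpour et al. (2024) ask for the least number of samples per task, and show that it is $d+2$ for noise-free halfspaces on a linear representation. We allow nonlinear encoders, nonparametric responses, noise and confounded inputs together. Our model is also a short nonseparable panel, where average effects are in general only partially identified (Chernozhukov et al., 2013).

The closest technical precedent is the work of Canonne et al. (2018) on discrete conditional independence testing, extended to smooth continuous laws by Neykov et al. (2021). Canonne et al. use four samples per stratum and prove lower bounds by matching three moments. The degree-four obstruction behind Lemma 1 is theirs. Here the variable to condition on must itself be learned, treatments need never repeat, and their law has no smoothness. To our knowledge, the witness statistic, the rate (1) and Theorem 2 are new.

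We also borrow median-of-means tournaments (Lugosi and Mendelson, 2020), random-sign bump priors (Ingster and Suslina, 2003), and the idea of a uniformity penalty (Wang and Isola, 2020). Theorem 2 refines the signed-mixture representation of finite exchangeable laws (Janson et al., 2016) by making every component obey the Hölder constraints.

## 6 Optimality

### 6.1 Matched groups

**Theorem 5 (Minimax rate).** Let $1<\kappa<\infty$. For all positive integers $n,k,H$,

$$
R_\kappa(n,k,H)\asymp\begin{cases}1,&k\le3,\\ \min\{1,\rho\},&k\ge4,\end{cases}
$$

with constants depending only on $d,s,\kappa$. The same holds if the contexts are recorded.

*Proof.* The upper bounds follow from $\mathcal E\le1$ and Theorem 3. For the lower bounds, take

$$
\mathcal T=\{1,\dots,H\}\times[0,1]^d\times[0,1]^d,\qquad \psi_\omega(l,t_1,t_2)=t_{\omega_l},\qquad\omega\in\{1,2\}^H .
$$

For each tag $l$, the learner must decide which half of the treatment is causal.

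**Construction.** Fix $\theta\in(0,1]$ and $h$ with $1/h$ a positive integer. Partition $[0,1]^d$ into $M=h^{-d}$ cubes, and bisect each along its first coordinate. Write $[i,z,w]$ for the point of cube $i$ that lies in half $z\in\{\pm1\}$ at relative position $w\in[0,1]^d$. Let $\chi(w)\le1/2$ be the distance from $w$ to the boundary of $[0,1]^d$.

A context of the model $P_\omega$ consists of the following independent items:

* a uniform tag $l$;
* a switch that is on with probability $\theta$;
* for each cube $i$, a uniform index $I_i\in\{1,2\}$ and a triple $(a_i,b_i,e_i)$, which is active if $I_i=\omega_l$ and inert otherwise.

Let $F_i$ be the function of Lemma 1 for cube $i$. To generate an observation, draw $i$ and $w$ uniformly. Then draw independent signs $z_1,z_2$, where $z_{I_i}$ has mean $a_i$ and the other has mean zero. Set $T=(l,[i,z_1,w],[i,z_2,w])$. The outcome $Y=\pm1$ has mean zero if the switch is off, and otherwise has mean

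$$
\tfrac16h^s\chi(w)\,F_i(z_{\omega_l}).
$$

Both halves of the treatment have densities in $[1-\alpha,1+\alpha]$, so overlap holds. The mean outcome is a function of $\psi_\omega(T)$ that vanishes on the boundaries of the half-cubes. It is bounded by $\gamma=h^s/4$ and has Lipschitz constant at most $h^{s-1}$, so it satisfies the Hölder condition. Thus $P_\omega\in\mathcal M_\kappa$.

**Loss.** Suppose $\hat\omega_l\ne\omega_l$. Given a context with tag $l$, the code $\psi_{\hat\omega}(T)$ reveals $i$, $w$ and a sign that is independent of $z_{\omega_l}$ given $i$. On an active cube, Lemma 1 gives $\mathrm{Var}\,F_i(z_{\omega_l})\ge(1-a_i^2)\alpha^2/9\ge\alpha^2/12$. Half the cubes are active on average, so

$$
\mathcal E(\psi_{\hat\omega})\ge c\,h^{2s}\,\frac\theta H\,\#\{l:\hat\omega_l\ne\omega_l\}. \tag{6}
$$

**Information.** We use the squared Hellinger distance $\mathsf h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is jointly convex, subadditive over products, and bounded by both $2$ and the chi-squared divergence.

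Let $\omega,\omega'$ differ only at $l$. Their group laws differ only when the tag is $l$ and the switch is on, which has probability $\theta/H$. Condition on this event and on the cube of each observation. The data in different cubes are then independent. Consider a cube $i$ that contains $q$ observations.

Inert responses are constant, so under either model $F_i(z_{\omega_l})$ may be written as $F_i(z_{I_i})$. The density of $(z_1,z_2,w,y)$ relative to the uniform law is therefore

$$
1+a_iz_{I_i}+\tfrac16h^s\chi(w)\,y\,(b_i+e_iz_{I_i}).
$$

This is affine in the triple. By Lemma 1, the two models give the same law in this cube if $q\le3$.

For general $q$, condition further on the treatments and on $I_i,\beta_i,\xi_i$. These have the same joint law in both models and are independent of the sign $\sigma_i$. In either model, the outcomes then have a density of the form

$$
\frac12\sum_{\sigma=\pm1}\prod_{j\le q}(1+\sigma u_jy_j),\qquad|u_j|\le\gamma,
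$$

relative to uniform signs. Its chi-squared divergence from uniform is the sum of $\prod_{j\in S}u_j^2$ over nonempty sets $S$ of even size. This is at most $\cosh(q\gamma^2)-1$, which is at most $q^2\gamma^4$ if $q\gamma^2\le1$. Hence its $\mathsf h^2$ from uniform is always at most $2q^2\gamma^4$. By the triangle inequality, the cube contributes at most $8q^2\gamma^4\mathbf 1\{q\ge4\}$ to the squared distance between the models.

Now $q$ is binomial with parameters $k$ and $1/M$, and

$$
q^2\,\mathbf 1\{q\ge4\}\le\min\{2q(q-1),\ q(q-1)(q-2)(q-3)\}.
$$

Take expectations and sum over cubes and groups. The laws of the full data satisfy

$$
\mathsf h^2\le\frac{n\theta}H\min\big\{2,\ k^2h^{4s+d},\ k^4h^{4s+3d}\big\}\,\mathbf 1\{k\ge4\}. \tag{7}
$$

**Choice of parameters.** Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that if neighbouring vertices of an $H$-dimensional hypercube of laws have $\mathsf h^2\le1$, then every estimator has expected Hamming error at least $\frac H2(1-\frac{\sqrt3}2)\ge H/16$ at some vertex. By (6), the risk is at least $c\theta h^{2s}$ whenever (7) is at most one.

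For $k\le3$, take $\theta=h=1$. For $k\ge4$, use in turn

* $h=1$ and $\theta=\min\{1,H/(2n)\}$;
* $\theta=1$ and $1/h=\lceil(nk^2/H)^{1/(4s+d)}\rceil$;
* $\theta=1$ and $1/h=\lceil(nk^4/H)^{1/(4s+3d)}\rceil$.

These give the three terms of (1), each truncated at one.

**Recorded contexts.** Draw $Q$ contexts independently from $P_\omega$, and let $X$ be a uniform label in $\{1,\dots,Q\}$ pointing to one of them. This is a random member of $\mathcal M_\kappa$. With probability at least $1-n^2/Q$, the observed labels are distinct. On that event they are independent of the groups, which have their original law, and the $Q-n$ unseen contexts are independent of the data. The lower bound thus holds up to the factor $(1-n^2/Q)(1-n/Q)$. Let $Q\to\infty$. ∎

### 6.2 Approximate matching

When covariates are observed and the response is smooth in them, the same statistic performs the matching itself.

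**Corollary 2.** Fix $H$ and $1<\kappa<\infty$. Observe $N$ independent copies of $(X,T,Y)$ with $X\in[0,1]^{d_X}$, and put $D=d+d_X$. Suppose that $\mu_x(t)=f(\phi(t),x)$ for some $\phi\in\Psi$, where $f$ is jointly $s$-Hölder with constant one. Suppose also that $(\psi(T),X)$ has a density in $[1/\kappa,\kappa]$ for every $\psi\in\Psi$. Then, with constants depending on $D,s,\kappa,H$, the minimax risk is of order

$$
N^{-4s/(4s+D)}+N^{-8s/(4s+3D)} .
$$

*Proof.* For the upper bound, regard $(T,X)$ as the treatment, $(\psi(T),X)$ as its code, and the context as constant. Form $n=2H+1$ groups of size $k=\lfloor N/n\rfloor$. There is no variance between contexts, so the variance bound of Lemma 2 applies directly. The term $Z_j^2/m$ in (5) becomes $Z_j^2/(mk)$, and the term $H/n$ in (1) becomes $H/(nk)$. This is of order $1/N$ and is dominated by the next term.

For the lower bound, use the construction of Theorem 5 in dimension $D$, with $H=n=\theta=1$ and $k=N$. The two codes differ only in their first coordinate, so their last $d_X$ coordinates can serve as $X$. Each context is now a separate model, and its law is a prior. Use either of the last two choices of $h$, decreased by a constant factor if necessary so that $M\ge128$.

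Under one of the two priors, the wrong encoder is selected with probability at least $1/16$. By Chebyshev's inequality, at least a quarter of the cubes are active except with probability $4/M\le1/32$. When both events occur, the loss is at least $ch^{2s}$. ∎

Both exponents exceed $2s/(2s+D)$. So the representation can be learned at a strictly faster rate than the response could be estimated even if the causal latents were known.

## 7 Conclusion

We determined how many matched samples contrastive learning needs in order to find the causal latents of a treatment from noisy outcomes. Pairs suffice without confounding. With confounding and overlap, four samples are necessary and sufficient. Without overlap, no fixed number suffices when $s<d$. The quadruplet algorithm attains the minimax rate (1) without modelling the confounders, the treatment assignment or the noise.

The results are statistical: Algorithm 1 enumerates pairs of encoders, and we report no experiments. The sharp rate requires $s\le1$ and overlap for every candidate, and we do not know whether the slower rate of Theorem 4 is optimal. Higher smoothness and efficient optimization over neural encoders remain open.

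## References

Aliakbarpour, M., Bairaktari, K., Brown, G., Smith, A., Srebro, N., and Ullman, J. (2024). Metalearning with very few samples per task. *COLT*. arXiv:2312.13978.

Cai, T., Chakraborty, A., and Kpotufe, S. (2026). The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.

Canonne, C. L., Diakonikolas, I., Kane, D. M., and Stewart, A. (2018). Testing conditional independence of discrete distributions. *STOC*. arXiv:1711.11560.

Chernozhukov, V., Fernández-Val, I., Hahn, J., and Newey, W. (2013). Average and quantile effects in nonseparable panel models. *Econometrica*, 81(2).

Corcoll, O., Vlontzos, A., O'Riordan, M., and Gilligan-Lee, C. M. (2024). Contrastive representations of high-dimensional, structured treatments. arXiv:2411.19245.

Duchi, J., Feldman, V., Hu, L., and Talwar, K. (2022). Subspace recovery from heterogeneous data with non-isotropic noise. *NeurIPS*.

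Ingster, Y. I., and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Janson, S., Konstantopoulos, T., and Yuan, L. (2016). On a representation theorem for finitely exchangeable random vectors. *Journal of Mathematical Analysis and Applications*, 442.

Kaddour, J., Zhu, Y., Liu, Q., Kusner, M. J., and Silva, R. (2021). Causal effect inference for structured treatments. *NeurIPS*.

Kramer, P., Kennedy, E. H., and Opper, I. M. (2026). Causal inference with high-dimensional treatments. arXiv:2602.21423.

Lugosi, G., and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. *Journal of the European Mathematical Society*, 22.

Maurer, A., Pontil, M., and Romera-Paredes, B. (2016). The benefit of multitask representation learning. *Journal of Machine Learning Research*, 17.

Nabi, R., McNutt, T., and Shpitser, I. (2022). Semiparametric causal sufficient dimension reduction of multidimensional treatments. *UAI*.

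Neykov, M., Balakrishnan, S., and Wasserman, L. (2021). Minimax optimal conditional independence testing. *Annals of Statistics*, 49(4).

Pearl, J. (2009). *Causality*, 2nd edition. Cambridge University Press.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

von Kügelgen, J., Sharma, Y., Gresele, L., Brendel, W., Schölkopf, B., Besserve, M., and Locatello, F. (2021). Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*.

Wang, T., and Isola, P. (2020). Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*.

Zhang, T. T., Lee, B. D., Ziemann, I., Pappas, G. J., and Matni, N. (2024). Guarantees for nonlinear representation learning: non-identical covariates, dependent data, fewer samples. arXiv:2410.11227.
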